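# Exact Landing and Longest Transmission Intervals in Self-triggered Model Predictive Control via Error-Cancelling Control Samples Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask what a self-triggered predictive controller can achieve when it transmits $N$ samples of its planned input and may choose only the sampling instants. For smooth input-affine plants without disturbances, the answer depends on the costates whose Hamiltonian is monotone along the plan. If only the zero costate has this property, finitely many samples put the state exactly on the planned one at a given time. If a nondegenerate one exists, the least error among trajectories near the plan is asymptotic to $\Gamma/N$, with an explicit $\Gamma$.

For plans that converge to a hyperbolic equilibrium with exponentially decaying input rate, we also study how long one packet can keep the state near the plan. Consider a controllable single-input linear plant whose unstable eigenvalues $\lambda_1\ge\dots\ge\lambda_k$ are real, and a nonconstant input that reverses direction $r$ times. The longest time is asymptotic to $\ln N/\lambda_{r+1}$ if $r<k$, and is infinite for all large $N$ if $r\ge k$. For small tolerances and nowhere constant inputs, the same law holds for a class of nonlinear tridiagonal plants.

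## I. Introduction

Self-triggered control saves communication by deciding, at each transmission, how long the network may stay silent. It combines naturally with Model Predictive Control (MPC), where a prediction of the state is already available. In continuous time, however, the planned input $u^*$ is a function, whereas a packet holds finitely many numbers.

Hashimoto, Adachi and Dimarogonas [1] address this by sending $N$ samples of $u^*$, each held from the instant at which it is taken. They bound the resulting state error by a Gronwall estimate and select the instants to make this bound small. Other schemes solve the optimal control problem for several discretizations [2], treat the sampling intervals as decision variables [3], or use a first-order hold [4].

More is known when the held *values* are also free. Sampling densities that asymptotically minimize a cost are studied in [5] for linear systems and in [6] for bilinear systems. In [7] it is shown that, under a regularity condition and convex input constraints, the endpoint of a trajectory can be reached exactly on every sufficiently fine partition. These results do not apply to the packets of [1], where the instants determine the values.

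In this paper we ask how small the *true* error of such a packet can be made, and how long one packet can last. The bound of [1] is at least of order $1/N$, and it certifies a fixed tolerance for a time of at most $\ln N/L_\phi+O(1)$, where $L_\phi$ is a Lipschitz constant of the plant. It adds up the norms of the errors made on the holding intervals. These errors have directions, and the instants can be used to play them against each other.

Our contribution is to determine when this cancellation is possible. The obstruction is a costate with a monotone Hamiltonian.

1. On a finite horizon, the error can be made exactly zero if there is no obstruction. If there is a regular one, we find the sharp constant in the $1/N$ law for trajectories near the plan (Theorem 1).
2. For a plan converging to a hyperbolic equilibrium as in Assumption 1, one packet can last at least $(1-o(1))\ln N/\lambda^*$, where $\lambda^*$ is the fastest decay rate of an obstruction. This is sharp in the regular case for small tolerances. If no obstruction decays, a finite packet lasts forever (Theorem 2).
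3. For two classes of single-input plants, each reversal of $u^*$ removes exactly one unstable mode, starting from the fastest (Theorem 3).

To our knowledge, neither exact cancellation nor these lower bounds have been established for such packets. Several of our tools are classical. Describing a mesh by a density and optimizing an adjoint-weighted error goes back to Morrison [8]. Counting sign changes is the method of Chebyshev systems and total positivity [9], [11], [12]. Passing from the absence of a multiplier to exact reachability is the pattern of [7] and of the maximum principle.

Section II states the problem, and Section III estimates the sampling error. Section IV selects the intervals on a finite horizon, and Section V analyzes the transmission interval. Examples follow in Section VI and conclusions in Section VII.

## II. Problem Formulation

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm. The positive constants $c,C$ may change from line to line. They may depend on the plant, the plan and fixed parameters, but not on $N$ or the packet. Relations involving derivatives hold almost everywhere. For a finite set $S$, let $d_S(t)=\min\{1,\operatorname{dist}(t,S)\}$, with $d_\emptyset=1$.

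### B. System Definition

The plant is
$$\dot x=\phi(x,u)=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\tag{1}$$
with $f,g$ of class $C^2$. At an update time, taken to be $0$, the controller computes a *plan*: a solution $(x^*,u^*)$ of (1) on $\mathcal I=[0,T]$ or $\mathcal I=[0,\infty)$, with $x^*(0)=x(0)$. Optimality of the plan will not be needed.

**Assumption 1.** The input $u^*$ is Lipschitz, with $\|\dot u^*\|\le K_u$. If $\mathcal I=[0,\infty)$, then in addition:

- $f(0)=0$, and $A_0=Df(0)$ has no eigenvalue on the imaginary axis;
- $(x^*(t),u^*(t))\to0$, and $\dot u^*(t)=O(e^{-\mu t})$ for some $\mu>0$.

This assumption is in force throughout. On a finite horizon we put $\mu=0$.

### C. Sample Selection Problem

An *$N$-packet* consists of at most $N$ instants $0=t_0<t_1<\cdots$ and the values $u^*(t_i)$. Let $\tau(t)$ be the last of these instants not exceeding $t$. The plant applies $u(t)=u^*(\tau(t))$, which respects every constraint on the values of $u^*$. The errors are
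$$v(t)=u(t)-u^*(t)=-\int_{\tau(t)}^t\dot u^*(s)\,ds,\qquad z=x-x^*.$$

**Problem 1.** Given a tolerance $\rho>0$, determine the behavior for large $N$ of
$$E_N(\rho)=\inf\{\|z(T)\|:\ \|z\|\le\rho\text{ on }[0,T]\}\quad\text{if }\mathcal I=[0,T],$$
$$\Delta_N(\rho)=\sup\{\Delta:\ \|z\|\le\rho\text{ on }[0,\Delta]\}\quad\text{if }\mathcal I=[0,\infty),$$
where both extrema are over $N$-packets.

**Remark 1** (*The bound of [1]*). Let $L_G$ bound $\|g\|$. Summing the recursion in [1, Lemma 2] gives the following bound $E_x$ on $\|z(\Delta)\|$, which for $0<a\le\Delta$ satisfies
$$E_x=2K_uL_G\int_0^\Delta e^{L_\phi(\Delta-t)}(t-\tau(t))\,dt\ \ge\ \frac{K_uL_G\,a^2e^{L_\phi(\Delta-a)}}{N}.$$
The inequality follows by restricting the integral to $[0,a]$ and applying the Cauchy–Schwarz inequality. Thus the limitations mentioned in Section I hold for every choice of instants.

### D. Monotone Costates

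Let $A(t)=\phi_x(x^*(t),u^*(t))$ and $G(t)=g(x^*(t))$, and let $\dot X=A(t)X$ with $X(0)=I$. Then
$$\dot z=A(t)z+G(t)v+R(t,z,v).\tag{2}$$
Here $R$ is affine in $v$, $R(t,0,v)=0$, and $\|\partial R/\partial z\|\le C(\|z\|+\|v\|)$ for $\|z\|\le1$.

A *costate* is any solution of $\dot p=-A(t)^{\mathsf T}p$. We put
$$b_p=G^{\mathsf T}p,\qquad h_p=b_p^{\mathsf T}\dot u^*=\frac{d}{dt}\big(p^{\mathsf T}\phi(x^*,u^*)\big).$$

**Definition 1.** A costate is *monotone* if $h_p\ge0$ on $\mathcal I$.

On the infinite horizon, call $\gamma\ge0$ *noncritical* if it is not the real part of an eigenvalue of $A_0$. Since $A(t)\to A_0$, the roughness theorem for exponential dichotomies [10] gives, for each such $\gamma$, complementary projections $P,Q$ and $\alpha>0$ with
$$\begin{aligned}\|X(t)PX(s)^{-1}\|&\le Ce^{(\gamma-\alpha)(t-s)}&&(t\ge s\ge0),\\ \|X(t)QX(s)^{-1}\|&\le Ce^{(\gamma+\alpha)(t-s)}&&(s\ge t\ge0).\end{aligned}\tag{3}$$
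The rank of $Q$ is the number of eigenvalues of $A_0$ with real part above $\gamma$. By (3), the space $\mathcal V_\gamma$ of costates that are $O(e^{-\gamma t})$ consists of the functions $X(t)^{-\mathsf T}Q^{\mathsf T}\xi$. Define
$$\lambda^*=\inf\{\gamma\ge0\text{ noncritical}:\ \mathcal V_\gamma\text{ contains no nonzero monotone costate}\}.$$
The spaces $\mathcal V_\gamma$ are nested and change only at critical values. Hence $\lambda^*$ is either the real part of an unstable eigenvalue or zero, and in the latter case $\mathcal V_0$ contains no nonzero monotone costate.

Our lower bounds for general packets use a nondegeneracy condition. On a finite horizon, let $\mathcal V$ be the space of all costates. On the infinite horizon, suppose $\lambda^*>0$ and let $\mathcal V=\mathcal V_\gamma$ with $\gamma$ slightly below $\lambda^*$.

**Definition 2.** A nonzero $p\in\mathcal V$ is *regular* if there is a finite set $S=\{s_1,\dots,s_r\}$ in the interior of $\mathcal I$, empty unless $m=1$, such that the following hold.

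(a) The input $u^*$ is constant on no interval, and $\|G(t)\eta\|\ge c\|\eta\|$ for all $t,\eta$.

(b) $h_p\ge c\,d_S\|p\|\,\|\dot u^*\|$ on $\mathcal I$.

(c) $b_p=0$ on $S$, and $q\mapsto(b_q(s_j))_j$ maps $\mathcal V$ onto $\mathbb R^r$.

(d) If $\mathcal I=[0,\infty)$, then $\lambda^*$ is a simple eigenvalue of $A_0$, no other eigenvalue has this real part, and $p/\|p\|$ converges to a corresponding eigenvector $\ell$ of $A_0^{\mathsf T}$.

## III. Deriving the Sampling Error

We first compute the error of packets generated by a density. A *weight* is a continuous function $w$ on $\mathcal I$ such that $w(t)e^{-\mu t}$ lies between two positive constants. Put $Z(w)=\int_{\mathcal I}1/w$. The packet *generated by $w$* is given by
$$\int_0^{t_i}\frac{dt}{w(t)}=\frac{iZ(w)}N,\qquad i=0,\dots,N-1.\tag{4}$$

For any packet and $a\in\mathcal I$, let $l(s)$ be the time from $s$ to the next sampling instant or to $a$, whichever comes first. By Fubini's theorem,
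$$D_a(h):=\int_0^a\!\int_{\tau(t)}^th(s)\,ds\,dt=\int_0^ah(s)\,l(s)\,ds.$$

**Lemma 1.** Let $M$ be an integrable matrix function on $\mathcal I$. Uniformly for $w$ in the convex hull of finitely many weights, the packets (4) satisfy $\|v\|_\infty\le C/N$ and
$$N\int_{\mathcal I}Mv\ \longrightarrow\ -\frac{Z(w)}2\int_{\mathcal I}M\dot u^*w.$$

*Proof.* The integral of $1/w$ over each holding interval is $Z(w)/N$, so $\|v\|_\infty\le\|w\dot u^*\|_\infty Z(w)/N$. Since $Nv$ and $w\dot u^*$ are bounded and step functions are dense in $L^1$, it suffices to find the limit of $N\int_0^av=-\int_0^aNl\,\dot u^*$.

The holding intervals meeting $[0,a]$ have lengths $(Z(w)w(t_i)+o(1))/N$. Hence $Nl$ is bounded, and its mean on each complete interval is $Z(w)w(t_i)/2+o(1)$. It follows that $\int_0^aNl\,\varphi\to\frac12Z(w)\int_0^aw\varphi$ for continuous $\varphi$, and then for integrable $\varphi$. The estimates are uniform because the weights are locally equicontinuous and have common bounds. ∎

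The next lemma applies to arbitrary instants.

**Lemma 2.** If $h\ge0$ is bounded and measurable, every sequence of $N$-packets satisfies
$$\liminf_{N\to\infty}N D_a(h)\ge\frac12\Big(\int_0^a\sqrt h\Big)^2.$$

*Proof.* Fix $\epsilon>0$ and add the instants that divide $[0,a]$ into $\lceil\epsilon N\rceil$ equal parts. This does not increase $D_a(h)$. There are now at most $(1+\epsilon)N$ holding intervals in $[0,a]$, of lengths $\delta_i\le a/(\epsilon N)$.

Let $\bar h_i$ be the mean of $h$ on the $i$th interval. The step function with these values tends to $h$ in $L^1$, and $Nl\le a/\epsilon$. By the Cauchy–Schwarz inequality,
$$ND_a(h)=\frac N2\sum_i\bar h_i\delta_i^2+o(1)\ge\frac{\big(\sum_i\delta_i\sqrt{\bar h_i}\big)^2}{2(1+\epsilon)}+o(1).$$
Jensen's inequality gives $\sum_i\delta_i\sqrt{\bar h_i}\ge\int_0^a\sqrt h$. Let $\epsilon\to0$. ∎

For $m=1$, the *number of reversals* of $u^*$ is the least $r$ such that $\mathcal I$ splits into $r+1$ intervals on which $u^*$ is monotone. If there is no such splitting, $r=\infty$.

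**Lemma 3.** Let $m=1$. An interval on which $u^*$ is nonincreasing splits into an initial part where $v\le0$ and a final part where $v\ge0$, either of which may be empty. The final part can be taken to begin no later than the first sampling instant in the interval. The signs are opposite if $u^*$ is nondecreasing. Consequently, $v$ changes sign at most $r$ times.

*Proof.* If $u^*$ is nonincreasing, $v$ is nondecreasing before the first sampling instant and nonnegative from then on. The other case is symmetric. In a minimal splitting the directions alternate, so the final sign on each interval is the initial sign on the next. The first interval has no initial part, since $0$ is a sampling instant. ∎

Finally, a regular costate can be adapted to each packet so that no cancellation occurs in its direction.

**Lemma 4.** Let $p$ be regular, let $\mathcal J\subset\mathcal I\setminus S$ be compact, and let $0<\epsilon<1$. Take $\gamma=0$ on a finite horizon, and $\gamma<\lambda^*$ sufficiently close to $\lambda^*$ otherwise. There exist $\rho>0$ and $T_0$, with $\mathcal J\subset[0,T_0]$ and with $T_0=T$ on a finite horizon, that have the following property.

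For every packet with $\|z\|\le\rho$ on $[0,\Delta]$, where $\Delta\ge T_0$, there are a set $\tilde S$ of $|S|$ points and a function $\psi$ on $[0,\Delta]$ such that
$$\int_0^\Delta\psi\le\big(\|p(\Delta)\|+\epsilon e^{-\gamma\Delta}\big)\|z(\Delta)\|,\tag{5}$$
$$\psi(t)\ge(1-\epsilon)\int_{\tau(t)}^t\mathbf 1_{\mathcal J}h_p,\tag{6}$$
$$\psi(t)\ge c\,e^{-Ct}d_{\tilde S}(t)\|v(t)\|.\tag{7}$$

The proof is given in the Appendix.

## IV. Choosing Sampling Intervals

In this section we show how the errors can be cancelled. The search over all sampling instants is replaced by a search over at most $n$ parameters.

**Lemma 5.** Let $M:\mathcal I\to\mathbb R^{d\times m}$ be integrable, and suppose that no $\eta\ne0$ satisfies $\eta^{\mathsf T}M\dot u^*\ge0$ on $\mathcal I$. Then there are weights $w_\xi$, affine in $\xi\in[-1,1]^d$, with the following property. Let $v_{N,\xi}$ be the input error of the packet generated by $w_\xi$. If $\Psi_N:[-1,1]^d\to\mathbb R^d$ is continuous and
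$$\Psi_N(\xi)=\int_{\mathcal I}Mv_{N,\xi}+o(1/N)\quad\text{uniformly in }\xi,$$
then $\Psi_N$ has a zero for all large $N$.

*Proof.* The vectors $\int M\dot u^*w$, with $w$ a weight, form a convex cone. If it were not $\mathbb R^d$, some $\eta\ne0$ would satisfy $\int\eta^{\mathsf T}M\dot u^*w\ge0$ for all weights. Take $w=\varphi+\epsilon e^{\mu t}$, with $\varphi\ge0$ continuous and compactly supported, and let $\epsilon\to0$. This gives $\eta^{\mathsf T}M\dot u^*\ge0$, a contradiction.

Hence there are weights $w_j^\pm$ for which $\int M\dot u^*w_j^\pm$ is $\pm$ the $j$th unit vector. Put
$$w_\xi=\frac12\sum_{j=1}^d\big((1+\xi_j)w_j^++(1-\xi_j)w_j^-\big).\tag{8}$$
By Lemma 1, $N\Psi_N(\xi)\to-Z(w_\xi)\xi/2$ uniformly. For large $N$, the $j$th component of $\Psi_N$ therefore has opposite signs on the faces $\xi_j=\pm1$. The Poincaré–Miranda theorem gives a zero. ∎

On a finite horizon this leads to the following procedure.

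**Algorithm 1** (*Error-cancelling selection*).

1. Put $M(t)=X(T)X(t)^{-1}G(t)$ and find weights $w_j^\pm$ as above.
2. For $\xi\in[-1,1]^n$, define the sampling instants by (4) and (8).
3. Solve the $n$ equations $z(T)=0$ for $\xi$, and transmit the resulting packet.

The next theorem gives a condition for its success and describes the error when there is an obstruction. Let
$$\Gamma=\frac12\sup\Big\{\Big(\int_0^T\sqrt{h_p}\Big)^2:\ p\text{ monotone},\ \|p(T)\|\le1\Big\}.$$

**Theorem 1.** Let $\mathcal I=[0,T]$.

(i) If zero is the only monotone costate, then for all large $N$ some $N$-packet gives $x(T)=x^*(T)$ and $\|z\|_\infty\le C/N$.

(ii) In every case, $\limsup NE_N(\rho)\le\Gamma$ for each $\rho>0$. Every sequence of $N$-packets whose longest holding interval is $o(N^{-1/2})$ satisfies $\liminf N\|z(T)\|\ge\Gamma$.

(iii) If a regular costate exists, then $NE_N(\rho)\to\Gamma>0$ for every sufficiently small $\rho>0$.

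*Proof.* Let $M$ be as in Algorithm 1, so that $p(T)^{\mathsf T}M=b_p^{\mathsf T}$. For small $\|v\|_\infty$, (2) and Gronwall's inequality give
$$\|z\|_\infty\le C\|v\|_\infty,\qquad z(T)=\int_0^TMv+O(\|v\|_\infty^2).\tag{9}$$

(i) The endpoint depends continuously on the sampling instants, and hence on $\xi$. By (9) and Lemma 1, Lemma 5 applies with $\Psi_N(\xi)=z(T)$.

(ii) The set $\{\int M\dot u^*w:Z(w)\le1\}$ is convex, because $Z$ is convex. Let $\nu$ be its distance from the origin. Lemma 1 and (9) give $\limsup NE_N(\rho)\le\nu/2$.

Suppose $\nu>0$. By separation, some costate with $\|p(T)\|=1$ satisfies $\int h_pw\ge\nu$ whenever $Z(w)\le1$. Adding a nonnegative continuous function to $w$ preserves this constraint, so $p$ is monotone. By scaling, $\nu\le Z(w)\int h_pw$ for every weight. Approximate $(h_p+\epsilon)^{-1/2}$ almost everywhere by weights with common positive bounds. This gives $\nu\le(\int\sqrt{h_p+\epsilon})^2$, and letting $\epsilon\to0$ gives $\nu\le2\Gamma$.

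For the second claim, let $\bar\delta$ be the longest holding interval and let $p$ be monotone. Since $b_p$ is Lipschitz and $\|v\|_\infty\le K_u\bar\delta$, (9) gives
$$-p(T)^{\mathsf T}z(T)=D_T(h_p)+O(\bar\delta^2).$$
Now apply Lemma 2.

(iii) Let $p$ be regular. By (a) and (b), $h_p>0$ on a set of positive measure, so $\Gamma>0$. Take $\rho$ small enough for one application of Lemma 4, and choose packets within this tolerance with $\|z(T)\|\le E_N(\rho)+N^{-2}$. Then $z(T)\to0$. Since $v$ is bounded, (5) and (7) give $v\to0$ in $L^1$, and hence $\|z\|_\infty\to0$.

Let $q$ be monotone with $\|q(T)\|\le1$. As shown in Step 3 of the Appendix, $u^*$ has a strict local extremum at each point of $S$. Thus $b_q=0$ on $S$, and $q+\theta p$ is regular for every $\theta>0$. Because $\|z\|_\infty\to0$, Lemma 4 applies to this costate, with any $\mathcal J$ and $\epsilon$, once $N$ is large. From (5), (6) and Lemma 2,
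$$\liminf NE_N(\rho)\ge\frac{1-\epsilon}{2(1+\theta\|p(T)\|+\epsilon)}\Big(\int_{\mathcal J}\sqrt{h_q}\Big)^2.$$
Let $\epsilon,\theta\to0$, let $\mathcal J$ exhaust $[0,T]\setminus S$, and take the supremum over $q$. ∎

**Remark 2** (*A geometric test*). Suppose that $u^*\in C^1$, that $\dot u^*$ never vanishes, and that $G$ has full column rank. Form the convex hull of the curve $M(t)\dot u^*(t)$. If the origin is in its interior, (i) applies. If the origin is outside it, strict separation gives a regular costate with $S=\emptyset$, and (iii) applies. Only the boundary case is left undecided.

## V. Transmission Interval Analysis

We now let the horizon be infinite. It is no longer necessary to cancel the whole error, but only its fast-growing part.

**Theorem 2.** Let $\mathcal I=[0,\infty)$.

(i) If $\lambda^*=0$, then for all large $N$ some $N$-packet gives $\|z(t)\|\le C/N$ for all $t\ge0$. In particular, for each $\rho>0$, $\Delta_N(\rho)=\infty$ for all large $N$.

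(ii) If $\lambda^*>0$, then $\liminf\Delta_N(\rho)/\ln N\ge1/\lambda^*$ for every $\rho>0$.

(iii) If $\lambda^*>0$ and a regular costate exists, then $\Delta_N(\rho)/\ln N\to1/\lambda^*$ for every sufficiently small $\rho>0$.

*Proof.* For (i) take $\gamma=0$, and for (ii) take any noncritical $\gamma>\lambda^*$. We may assume that $\rho$ is small. Put $\|y\|_\gamma=\sup_te^{-\gamma t}\|y(t)\|$ and
$$(\mathcal Gy)(t)=\int_0^tX(t)PX(s)^{-1}y(s)\,ds-\int_t^\infty X(t)QX(s)^{-1}y(s)\,ds.$$
By (3), $\|\mathcal Gy\|_\gamma\le C\min\{\|y\|_\gamma,\|y\|_{L^1}\}$.

The function $M=QX^{-1}G$ is integrable, and we regard it as taking values in the range of $Q$. It satisfies the hypothesis of Lemma 5, since $\mathcal V_\gamma$ contains no nonzero monotone costate. Use the packets generated by the resulting $w_\xi$, or by any one weight if $Q=0$.

Let $\chi$ be the radial projection onto the ball of radius $\rho$, and consider
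$$\hat z=\mathcal G\big(Gv+R(\cdot,\chi(\hat z),v)\big).\tag{10}$$
The right side has Lipschitz constant $C(\rho+1/N)$ in $\hat z$ for the norm $\|\cdot\|_\gamma$. For small $\rho$ and large $N$, it therefore has a unique fixed point of finite norm, and
$$\|\hat z(t)\|\le Ce^{\gamma t}/N.\tag{11}$$
For fixed $N$, a small change in $\xi$ changes $v$ by a uniformly small function plus a function small in $L^1$. Hence $\hat z$ is continuous in $\xi$.

At $t=0$, (10) reads
$$-\hat z(0)=\int_0^\infty Mv+\int_0^\infty QX(s)^{-1}R(s,\chi(\hat z),v)\,ds.$$
By (3) and (11), $N$ times the norm of the last integrand is at most
$$Ce^{-\alpha s}\big(\min\{\rho,Ce^{\gamma s}/N\}+1/N\big).$$
By dominated convergence, the last integral is $o(1/N)$ uniformly in $\xi$. Lemma 5 now gives a $\xi$ with $\hat z(0)=0$. If $Q=0$, this holds automatically.

For this packet, $\hat z$ solves (2) with zero initial value as long as $\|\hat z\|\le\rho$, so it equals the true error during that time. If $\gamma=0$, (11) proves (i). Otherwise it gives $\Delta_N(\rho)\ge\gamma^{-1}\ln(\rho N/C)$, and letting $\gamma\downarrow\lambda^*$ proves (ii).

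For (iii), take $\gamma<\lambda^*$ close to $\lambda^*$, and let $\mathcal J$ be a nondegenerate compact interval disjoint from $S$. Let $\rho_\gamma$ be the tolerance given by Lemma 4. By (5), (6) and Lemma 2, for large $N$, an $N$-packet that stays within it until $\Delta\ge T_0$ satisfies $c/N\le Ce^{-\gamma\Delta}$. Thus
$$\Delta_N(\rho_\gamma)\le\gamma^{-1}\ln N+C.\tag{12}$$

It remains to remove the dependence of the tolerance on $\gamma$. Fix one such $\gamma_0>0$. Take $\rho\le\rho_{\gamma_0}$ so small that zero is the only solution of $\dot x=f(x)$ with $\|x(t)\|\le\rho$ for all $t\in\mathbb R$. This is possible by hyperbolicity. We claim that for each $\rho'>0$ there is an $L$, independent of the packet, such that
$$\|z\|\le\rho\text{ on }[0,\Delta]\quad\Longrightarrow\quad\|z\|\le\rho'\text{ on }[0,\Delta-L].$$

Otherwise there are packets, indexed by $j$ and within tolerance $\rho$ until $\Delta^{(j)}$, and times $\theta_j$ with $\|z_j(\theta_j)\|>\rho'$ and $\Delta^{(j)}-\theta_j\to\infty$. By (5) and (7), $v_j\to0$ in $L^1$ on bounded intervals. Hence $z_j\to0$ on bounded intervals, and $\theta_j\to\infty$.

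Moreover, $\tau_j(\theta_j+t)\to\infty$ for each fixed $t$. If not, infinitely many $u_j$ would be constant on one fixed interval, and so would their limit $u^*$, contrary to (a). Therefore $u_j(\theta_j+\cdot)\to0$ locally uniformly. By the Arzelà–Ascoli theorem, a subsequence of $x_j(\theta_j+\cdot)$ converges to a solution of $\dot x=f(x)$ on $\mathbb R$ with $\|x\|\le\rho$ and $\|x(0)\|\ge\rho'$. This contradiction proves the claim.

Thus $\Delta_N(\rho)\le\Delta_N(\rho_\gamma)+L$. Combining this with (12) and letting $\gamma\uparrow\lambda^*$ completes the proof. ∎

For two classes of single-input plants, the obstruction can be read from the graph of $u^*$.

- **(L)** The plant is linear and controllable, and $u^*$ is nonconstant. On a finite horizon all eigenvalues are real. On the infinite horizon all unstable eigenvalues are real.
- **(T)** We have $g\equiv(1,0,\dots,0)^{\mathsf T}$, and $u^*$ is constant on no interval. The matrix $Df$ is tridiagonal with positive sub- and superdiagonal entries along the plan and, on the infinite horizon, at the origin.

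**Theorem 3.** Let $m=1$ and let $u^*$ have $r$ reversals. Assume either (L), with any $\rho>0$, or (T), with $\rho>0$ sufficiently small.

(i) On $[0,T]$, if $r\ge n$, then $E_N(\rho)=0$ for all large $N$. If $r<n$, then $c/N\le E_N(\rho)\le C/N$ for all large $N$.

(ii) On $[0,\infty)$, let $\lambda_1\ge\dots\ge\lambda_k>0$ be the unstable eigenvalues of $A_0$, listed with multiplicity. If $r\ge k$, then $\Delta_N(\rho)=\infty$ for all large $N$. If $r<k$, then
$$\lim_{N\to\infty}\frac{\Delta_N(\rho)}{\ln N}=\frac1{\lambda_{r+1}}.$$

*Proof.* **Step 1: counting zeros.** Count each multiple zero twice. We show that for $p\ne0$, the function $b_p$ has at most $n-1$ zeros on a finite horizon, and at most $\dim\mathcal V_\gamma-1$ zeros on $[0,\infty)$ if $p\in\mathcal V_\gamma$.

In case (L), order all eigenvalues by decreasing real part. By controllability, $p\mapsto b_p$ is an isomorphism onto the solutions of $\prod_{i\le n}(\frac d{dt}+\lambda_i)b=0$. Let $\mathcal U_j$ be the $j$-dimensional space of costates for which the first $j$ factors annihilate $b_p$. If $\lambda_1,\dots,\lambda_j$ are real, Rolle's theorem allows at most $j-1$ zeros for a nonzero element of $\mathcal U_j$. Since $\mathcal V_\gamma=\mathcal U_{\dim\mathcal V_\gamma}$, the assertion follows.

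In case (T), let $\sigma^-(y)$ be the number of sign changes of a vector $y$ after its zero entries are deleted. Let $\sigma^+(y)$ be the largest number obtainable by assigning signs to those entries. We use three classical results.

- If $\dot y=B(t)y$, with $B$ continuous and tridiagonal with positive sub- and superdiagonals, then each nonzero solution satisfies $\sigma^+(y(t))\le\sigma^-(y(s))$ for $s<t$ [11].
- A constant matrix of this form has real simple eigenvalues, and its eigenvector $\ell_j$ for the $j$th largest eigenvalue has a nonzero first entry and $\sigma^+(\ell_j)=j-1$ [12].
- If $B(t)$ converges to a matrix with real simple eigenvalues, then for each nonzero solution of $\dot y=B(t)y$, the direction $y/\|y\|$ converges to an eigenvector and $t^{-1}\ln\|y\|$ to its eigenvalue [13, Ch. X].

In reversed time, the first result gives $\sigma^+(p(s))\le\sigma^-(p(t))$ for $s<t$. At a zero of $b_p=p_1$ we have $\sigma^+-\sigma^-\ge1$. At a multiple zero $p_2$ also vanishes, so $\sigma^+-\sigma^-\ge2$. Hence
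$$b_p\text{ has at most }\sigma^+(p(t))\le n-1\text{ zeros in }[0,t].\tag{13}$$
If $p\in\mathcal V_\gamma$, then $p/\|p\|\to\pm\ell_j$, a unit eigenvector of $A_0^{\mathsf T}$ with $j\le\dim\mathcal V_\gamma$. Since $\sigma^+$ is upper semicontinuous, (13) allows at most $j-1$ zeros.

**Step 2: achievability.** If $p\ne0$ is monotone, then $u^*$ is monotone between consecutive zeros of $b_p$, so $b_p$ has at least $r$ zeros. By Step 1, no such costate exists on a finite horizon if $r\ge n$. On the infinite horizon, $\lambda^*=0$ if $r\ge k$, and $\lambda^*\le\lambda_{r+1}$ otherwise. Theorems 1 and 2 give the required upper bounds on $E_N$ and lower bounds on $\Delta_N$.

From now on, let $r<n$ or $r<k$, respectively.

**Step 3: the converse for (L).** Choose $r+1$ disjoint compact intervals on each of which $u^*$ is nonconstant. Take any $N$-packet and any $\Delta\in\mathcal I$ such that $[0,\Delta]$ contains these intervals.

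By Lemma 3, $v$ alternates in weak sign across some $j\le r$ points of $(0,\Delta)$. Choose $p\in\mathcal U_{j+1}$ with $\|p(0)\|=1$ such that $b_p$ vanishes at these points. These zeros are simple and there are no others, so $b_pv$ has one sign. Therefore
$$\|p(\Delta)\|\,\|z(\Delta)\|\ge\Big|\int_0^\Delta b_pv\Big|=\int_0^\Delta|b_p||v|.$$
For every normalized $p\in\mathcal U_{r+1}$, at least one of the chosen intervals contains no zero of $b_p$. By compactness, $|b_p|\ge c$ on one of them, say $J$, with $c$ independent of $p$. If $Y$ is the set of transmitted values, then
$$K_u\int_J|v|\ge\int_J\operatorname{dist}(u^*,Y)\,|\dot u^*|\ge\int_{u^*(J)}\operatorname{dist}(y,Y)\,dy\ge\frac{|u^*(J)|^2}{4N}.$$
On a finite horizon this gives $\|z(T)\|\ge c/N$. On the infinite horizon, $\|p(\Delta)\|\le Ce^{-\gamma\Delta}$ for each $\gamma<\lambda_{r+1}$, and so
$$\|z(\Delta)\|\ge c\,e^{\gamma\Delta}/N.\tag{14}$$
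Letting $\gamma\uparrow\lambda_{r+1}$ gives the converse.

**Step 4: the converse for (T).** We construct a regular costate. Let $S$ consist of the $r$ turning points of $u^*$. We need an $(r+1)$-dimensional space $\mathcal U$ of costates in which each nonzero element has at most $r$ zeros of $b_p$.

On the infinite horizon, take $\mathcal U=\mathcal V_\gamma$ with $\gamma$ slightly below $\lambda_{r+1}$. On a finite horizon, take the costates with $p(T)=(\pi(1),\dots,\pi(n))^{\mathsf T}$, where $\pi$ is a polynomial of degree at most $r$. A nonzero such polynomial cannot alternate weakly in sign at $r+2$ points, so (13) applies with $\sigma^+(p(T))\le r$.

Evaluation of $b_p$ at any $r+1$ points is an isomorphism on $\mathcal U$. Thus evaluation on $S$ is onto, and its kernel contains some $p\ne0$. The zeros of $b_p$ are exactly $S$, and they are simple. After a change of sign, $p$ is monotone, and (b) holds on bounded intervals.

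On the infinite horizon, this shows $\lambda^*=\lambda_{r+1}$. By Step 1, the presence of $r$ zeros forces $p/\|p\|\to\pm\ell_{r+1}$. The first entry of this vector is nonzero, which gives (b) on all of $\mathcal I$, and (d) holds as well. Hence $p$ is regular, and Theorems 1(iii) and 2(iii) apply. ∎

**Remark 3** (*Other triggering conditions*). Inequality (14) assumes nothing about the error before time $\Delta$. In case (L), the upper limit $(1+o(1))\ln N/\lambda_{r+1}$ therefore applies to any triggering rule that confines the next measured state to a fixed bounded set. This includes rules requiring a positive definite quadratic cost to decrease.

**Remark 4** (*Effect of model uncertainties*). The cancellation uses an exact model and exact timing. Disturbances and rounding can excite the cancelled modes again, so the theorems describe the limits of the packet format in the nominal setting. They give no explicit estimate of how large $N$ must be.

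## VI. Examples

### A. Linear case

Consider $\ddot y-11\dot y+10y=u$, whose eigenvalues are $10$ and $1$. Let the plan minimize $\int_0^\infty(qy^2+3\dot y^2+u^2)\,dt$. The optimal closed-loop poles are the stable roots of $s^4-104s^2+100+q$. They are $-2$ and $-10$ for $q=300$, and they are nonreal for $q>2604$. Theorem 3 gives three different behaviors for this one plant.

| $q$ | $(y(0),\dot y(0))$ | $u^*(t)$ | $r$ | $\Delta_N(\rho)$ for large $N$ |
|---|---|---|---|---|
| $300$ | $(1,-2)$ | $36e^{-2t}$ | $0$ | $\sim(\ln N)/10$ |
| $300$ | $(1,0)$ | $45e^{-2t}-55e^{-10t}$ | $1$ | $\sim\ln N$ |
| $3000$ | any nonzero state | damped oscillation | $\infty$ | $\infty$ |

Since $L_\phi\ge10$, the bound in Remark 1 certifies at most $(\ln N)/10+O(1)$ in all three cases.

The linearized cart and pendulum of [1] is controllable and has four real eigenvalues, two of them zero. Theorem 3(i) applies to it. On a finite horizon, some packet taken from a nonconstant plan lands exactly on the planned state if and only if the planned force has at least four reversals.

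### B. Nonlinear case

The inverted pendulum $\dot x_1=\sin x_2+u$, $\dot x_2=x_1$ belongs to class (T) for plans with $|x_2^*|<\pi/2$ and nowhere constant input. Here $k=1$ and $\lambda_1=1$. For small $\rho$, a monotone planned torque gives $\Delta_N(\rho)\sim\ln N$, whereas a single reversal gives $\Delta_N(\rho)=\infty$ for all large $N$.

Next consider the vehicle of [1],
$$\dot x=u_1\cos\theta,\qquad\dot y=u_1\sin\theta,\qquad\dot\theta=u_2,$$
on a finite horizon during which the planned speed $u_1^*$ is constant. The costates have constant $p_1,p_2$ and $p_3=p_1y^*-p_2x^*+p_0$, with $p_0$ constant. Hence
$$h_p=(p_1y^*-p_2x^*+p_0)\,\dot u_2^*.$$
For a monotone costate, the affine factor vanishes at every interior strict local extremum of $u_2^*$. If three such extrema occur at non-collinear positions, then $p=0$. Theorem 1(i) then gives a packet that reproduces the planned final position and heading exactly.

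## VII. Conclusion and Future Work

We have shown that the timing of the control samples alone can cancel the sample-and-hold error, and that monotone costates are the obstruction. In the regular case they determine the least error and the longest transmission interval near the plan. For classes (L) and (T), the orders of both are decided by the number of reversals of the planned input.

For general plants whose monotone costates are all degenerate, our achievability bounds hold, but we have not proved a matching converse for arbitrary packets. This case, explicit packet sizes, and cancellation under small disturbances remain to be studied.

## Appendix

*Proof of Lemma 4.* On the infinite horizon, $T_0$ is fixed in Step 4, before $\rho$ is chosen. Below, $o(1)$ refers to $\rho\to0$ and is uniform over packets.

**Step 1: the input error is small.** On $[0,\Delta]$ we have exactly
$$\dot z=\tilde Az+Gv,\qquad\tilde A(t)=\int_0^1\phi_x(x^*+\theta z,u)\,d\theta.\tag{15}$$
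Fix $t\le\Delta$ and put $\eta=\|v(t)\|$. Then $t-\tau(t)\ge\eta/K_u$, and $Gv$ has a uniform Lipschitz constant on $[\tau(t),t]$. For a small constant $c_1>0$, condition (a) gives
$$\Big\|\int_{t-c_1\eta}^tGv\Big\|\ge c\eta^2.$$
By (15), this integral is $O(\rho)$. Hence $v$ and $\tilde A-A$ are $O(\sqrt\rho)$ on $[0,\Delta]$.

In particular, the oscillation of $u^*$ on $[\tau(t),t]$ is $o(1)$. Since $u^*$ is constant on no interval, compactness gives $t-\tau(t)=o(1)$ on $[0,T_0]$. For $t>\Delta$ we set $\tilde A=A$.

**Step 2: perturbing the costates.** There is a linear map $q\mapsto\tilde q$ on $\mathcal V$ such that
$$\dot{\tilde q}=-\tilde A^{\mathsf T}\tilde q,\qquad\|\tilde q(t)-q(t)\|\le o(1)\|q(0)\|e^{-\gamma t}.\tag{16}$$
On a finite horizon, keep the same initial value. On the infinite horizon, transposing (3) shows that the Green operator $\mathcal G'$ of the costate equation is bounded for the norm $\sup_te^{\gamma t}\|y(t)\|$. The equation $\tilde q=q+\mathcal G'((A-\tilde A)^{\mathsf T}\tilde q)$ is then solved by a Neumann series, which gives (16).

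**Step 3: the interval $[0,T_0]$.** Suppose first that $S\ne\emptyset$, so that $m=1$. By (a) and (b), $|b_p|\ge c\,d_S\|p\|$ on a dense set, and hence everywhere. Since $b_p\in C^1$, its zeros $s_j$ are simple. As $b_p\dot u^*\ge0$ and (a) holds, $u^*$ is strictly monotone on each side of $s_j$, in opposite directions.

By Lemma 3 and Step 1, there are points $\tilde s_j=s_j+o(1)$ such that
$$\dot b_p(s_j)(t-\tilde s_j)\,v(t)\le0$$
in a fixed neighborhood of $s_j$. The map $q\mapsto(G(\tilde s_j)^{\mathsf T}\tilde q(\tilde s_j))_j$ is an $o(1)$ perturbation of the surjection in (c). Its kernel therefore contains some $q=p+o(1)$. If $S=\emptyset$, take $q=p$.

Put $\hat p=\tilde q$, $\hat b=G^{\mathsf T}\hat p$, $\tilde S=\{\tilde s_j\}$, and
$$\psi(t)=-\hat b(t)^{\mathsf T}v(t)=\int_{\tau(t)}^t\hat b(t)^{\mathsf T}\dot u^*(s)\,ds.$$
By (15) and (16), $\int_0^\Delta\psi=-\hat p(\Delta)^{\mathsf T}z(\Delta)$, and (5) follows.

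The function $\hat b$ and its derivative are within $o(1)$ of $b_p$ and its derivative, and $\hat b(\tilde s_j)=0$. Thus $\psi\ge c|t-\tilde s_j||v|$ in a fixed neighborhood of $s_j$. We choose these neighborhoods with closures disjoint from $\mathcal J$. Then (6) and (7) hold in them for small $\rho$.

For $t\le T_0$ outside these neighborhoods, $[\tau(t),t]$ stays away from $S$. For $s$ in this interval, (b) gives
$$\hat b(t)^{\mathsf T}\dot u^*(s)\ge h_p(s)-o(1)\|\dot u^*(s)\|\ge(1-\epsilon)h_p(s)\ge c\|\dot u^*(s)\|.$$
Integration gives (6) and (7). This completes the proof on a finite horizon.

**Step 4: the tail.** Write $y=e^{\lambda^*t}\hat p=y_++y_0\ell+y_-$. Here $y_+$ and $y_-$ lie in the invariant subspaces of $A_0^{\mathsf T}$ for real parts above and below $\lambda^*$, respectively. In suitable Euclidean norms on these subspaces, there is a $\beta>0$, depending only on $A_0$, such that for $t\ge T_0-1$,
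$$\frac{d|y_+|}{dt}\le-\beta|y_+|+\kappa|y|,\qquad|\dot y_0|\le\kappa|y|,\qquad\frac{d|y_-|}{dt}\ge\beta|y_-|-\kappa|y|.$$
Here $|y|=|y_+|+|y_0|+|y_-|$, and $\kappa$ can be made arbitrarily small by taking $T_0$ large and then $\rho$ small. We require $\lambda^*-\gamma<\beta/2$.

Fix a small $\theta\le1/2$. Using (d) and (16), choose $T_0$ and then $\rho$ so that:

- $\kappa\le\beta\theta/8$ and $\mathcal J\cup S\subset[0,T_0-2]$;
- $|y_+|<\theta y_0$ at $t=T_0-1$;
- $p/\|p\|$ and $G$ are within $\theta$ of their limits for $t\ge T_0-1$.

Suppose that $|y_-|>\theta(|y_+|+|y_0|)$ at some $t\ge T_0-1$. While this inequality holds, the difference of its two sides is nondecreasing and $d|y_-|/dt\ge\beta|y_-|/2$. It would therefore hold forever, contradicting $y=O(e^{(\lambda^*-\gamma)t})$. Thus $|y_-|\le\theta(|y_+|+|y_0|)$ throughout.

Suppose next that $|y_+|=\theta y_0$ at a first time after $T_0-1$. Then $y_0>0$ because $y\ne0$, and $|y|\le(1+\theta)^2y_0$. The derivative of $\theta y_0-|y_+|$ is at least $\beta|y_+|-(1+\theta)\kappa|y|$, which is positive near that time. This is impossible at a first zero. Hence $|y_+|<\theta y_0$ persists, and $\hat p/\|\hat p\|$ stays within $C\theta$ of $\ell$.

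For $T_0\le t\le\Delta$, Step 1 gives $\tau(t)\ge T_0-1$. For $s\in[\tau(t),t]$, both $\hat b(t)/\|\hat p(t)\|$ and $b_p(s)/\|p(s)\|$ are therefore within $C\theta$ of $g(0)^{\mathsf T}\ell$. If $\theta$ was chosen small relative to the constant in (b), then
$$\hat b(t)^{\mathsf T}\dot u^*(s)\ge c\|\hat p(t)\|\,\|\dot u^*(s)\|.$$
Since $\tilde A$ is bounded, $\|\hat p(t)\|\ge ce^{-Ct}$, and integration gives (7). The right side of (6) vanishes for these $t$. ∎
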